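# One Rotation or Many? Sharp Limits for Spline Estimators of Latent Trajectories in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent space models for dynamic networks identify the latent positions only up to a rotation at each time point, so estimates are aligned before they are read as trajectories. For a variational P-spline estimator, Loyal (2024) bounded the error by $\lambda^{-2}(nM)^{-2/5}$, allowing a separate rotation at each of $M$ time points. Here $n$ is the number of nodes and $\lambda\sqrt n$ is the smallest singular value of the latent positions. We determine how far this bound can be improved. We treat the logistic model without covariates, with bounded Lipschitz trajectories of fixed dimension $d\ge2$, equally spaced times, $\sqrt n\le M\le n^{O(1)}$, and $\lambda$ below a constant. Among all procedures that use the data only through the same spline likelihood, the minimax risk has order $(nM)^{-2/5}$ with separate rotations, even at $\lambda=0$. For the aligned trajectories and a single rotation, it has order $\min\{1,\lambda^{-4}(nM)^{-2/5}\}$. Among all estimators, the single-rotation risk has order
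$$\min\{1,\ (nM\lambda^2)^{-2/3}+(n^{3/2}M\lambda^7)^{-4/5}+(M\lambda^2)^{-2}\}.$$
The lower bounds use small loops that turn the whole latent space. A spectral estimator attains them with no logarithmic loss.

## 1 Introduction

A dynamic network records the relations among $n$ nodes at $M$ time points. In the continuous-time latent space model (LSM) of Durante and Dunson (2014), node $i$ follows a trajectory $u_i(t)\in\mathbb R^d$, and inner products of latent positions determine the log-odds of edges. Plots of these trajectories are a main reason to use the model. However, the data are unchanged if all positions are rotated by an amount that depends on time. Such a plot therefore requires a rule for aligning successive time points, and the usual rule is sequential Procrustes rotation.

Error bounds for spline estimators largely set this step aside. Loyal (2024) expanded the trajectories in $\ell\asymp(nM)^{1/5}$ cubic B-splines and used a variational approximation to a fractional posterior. Corollary 1 of that paper bounds the error in the positions by $\lambda^{-2}(nM)^{-2/5}$, with a different rotation at each time point. Its simulations use one rotation, and its application interprets the motion of aligned estimates. MacDonald et al. (2022) also allow time-varying rotations for their spline estimator, and obtain a common sign when $d=1$.

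Related lower bounds concern other targets. Zhao et al. (2024) found the minimax rate, up to a logarithm, for inner products in discrete time, and Yan and Levin (2023) studied positions in a static graph. The closest work on alignment is Dalla Riva (2026). Building on the quotient geometry of Massart and Absil (2020), it describes aligned trajectories of random dot product graphs as horizontal lifts. It identifies holonomy, the net rotation accumulated along a closed path, as an obstacle to recovery. It also links the spectral gap to curvature and to Cramér–Rao bounds for parametric dynamics. These works do not give the minimax risk for aligned trajectories, or the information about them that a spline likelihood retains.

Our first contribution is the exact order of the best risk attainable from the spline likelihood, over a polynomial range of basis dimensions and under the assumptions of Section 2. The lower bounds cover every prior, variational family and post-processing rule. At $\ell\asymp(nM)^{1/5}$, the factor $\lambda^{-2}$ can be removed if separate rotations are allowed. It must be replaced by $\lambda^{-4}$ if there is only one. In particular, at $\lambda=(nM)^{-1/10}$ the published bound tends to zero, but no procedure based on that likelihood is uniformly consistent for the aligned trajectories.

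Our second contribution is the corresponding rate over all estimators, with no restriction on the condition number of the latent positions. It contains the term $(n^{3/2}M\lambda^7)^{-4/5}$, which measures the rotation caused by motion too small to detect. To attain the rate, we align noisy embeddings on a fine time grid and transfer that alignment to a smoothed estimate.

Section 2 defines the problem and Section 3 states the rates. Section 4 describes the least favorable trajectories, Section 5 gives the estimator, and Section 6 discusses limitations. All proofs are in the supplementary material.

## 2 Aligned Trajectories in Dynamic LSMs

### 2.1 Notation

Put $N=nM$. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms, $X^+$ is the pseudoinverse, and $\preceq$ is the semidefinite order. For a random matrix, $\|X\|_{L_p}=(\mathbb E\|X\|_F^p)^{1/p}$.

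We call every element of the orthogonal group $\mathcal O_d$ a rotation. For $X,\tilde X\in\mathbb R^{n\times d}$, let
$$\operatorname{dist}(X,\tilde X)=\min_{O\in\mathcal O_d}\|XO-\tilde X\|_F .$$
A minimizer $O$ is a *Procrustes rotation* from $X$ to $\tilde X$. It maximizes $\langle O,X^\top\tilde X\rangle$ and makes $(XO)^\top\tilde X$ symmetric. We write $\Pi(X,\tilde X)$ for a measurable choice of minimizer.

If $X$ has rank $d$, then $\mathcal H_X$ denotes the orthogonal projection onto $\{\Delta:X^\top\Delta\text{ is symmetric}\}$. Its kernel is $\{X\Omega:\Omega^\top=-\Omega\}$.

Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and the number $\delta$ below, and $n$ exceeds a threshold depending on the same quantities.

### 2.2 The Model

Fix $d\ge2$ and let $t_m=m/M$. We observe symmetric adjacency matrices $Y_{t_m}$ with independent entries
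$$y_{ij,t_m}\sim\operatorname{Bernoulli}\big[\operatorname{logit}^{-1}\{u_i(t_m)^\top u_j(t_m)\}\big],\qquad i\le j,\quad 1\le m\le M. \tag{1}$$
This is the model of Loyal (2024) without covariates. Let $U(t)\in\mathbb R^{n\times d}$ have rows $u_i(t)^\top$.

**Assumption 1.** For all $i$ and all $s,t\in[0,1]$, we have $\|u_i(t)\|_2\le1$ and $\|u_i(t)-u_i(s)\|_2\le|t-s|$.

**Assumption 2.** For all $t\in[0,1]$, we have $\sigma_{\min}\{U(t)\}\ge\lambda\sqrt n$.

**Assumption 3.** For a fixed $\delta\in(0,1/5)$, we have $\sqrt n\le M\le n^{1/\delta}$.

Let $\mathcal U(\lambda)$ be the class defined by Assumptions 1 and 2. The number $\lambda$ may depend on $n$ and is at most $\lambda_0=1/(16\sqrt d)$.

### 2.3 Local and Global Losses

Since $U(t)$ and $U(t)O(t)$ generate the same data, a loss with one rotation needs a canonical target. Suppose $\lambda>0$. For almost every $t$, there is a unique skew-symmetric $\Omega(t)$ with $U'+U\Omega=\mathcal H_U(U')$, and it is bounded in $t$. Solve $O'=\Omega O$ with $O(0)=I$, and define the *aligned trajectories* by $U^\natural=UO$. Almost everywhere,
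$$U^{\natural\top}(U^\natural)'\ \text{is symmetric},\qquad \|(U^\natural)'\|_F\le\|U'\|_F\le\sqrt n. \tag{2}$$
This is the horizontal lift, that is, the version of $U$ that moves least. The symmetry in (2) determines it up to one rotation. It is also the limit of sequential Procrustes alignment, as Corollary 2 shows. We compare
$$\mathcal L_{\rm loc}(\hat U,U)=\frac1{N}\sum_{m=1}^M\min_{O_m\in\mathcal O_d}\|\hat U(t_m)-U(t_m)O_m\|_F^2,$$
$$\mathcal L_{\rm glob}(\hat U,U)=\min_{O\in\mathcal O_d}\frac1{N}\sum_{m=1}^M\|\hat U(t_m)-U^\natural(t_m)O\|_F^2 .$$

### 2.4 Spline-Based Estimators

Let $b(t)\in\mathbb R^\ell$ be the cubic B-spline basis with equally spaced knots. If the coordinates of the trajectories are modeled as $w_{ih}^\top b(t)$, then the log-likelihood is $\sum_{i\le j}\sum_h w_{ih}^\top S_{ij}w_{jh}$ minus a term free of the data, where
$$S_{ij}=\sum_{m=1}^M y_{ij,t_m}\,b(t_m)b(t_m)^\top .$$
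Knowing the likelihood function is thus equivalent to knowing $S=(S_{ij})_{i\le j}$.

We call an estimator *spline-based* if it is a function of $S$ and independent randomness. Its output need not be a spline. Examples include penalized likelihood estimators and fractional posterior means under any prior. They also include global maximizers of the evidence lower bound, with or without Pólya-gamma augmentation, when ties are broken without further use of the data. The fitted latent dimension is arbitrary, and the class is closed under post-processing.

For $M^\delta\le\ell\le M^{1-\delta}$, let $\mathcal E_\ell$ be the class of spline-based estimators. Let $\mathcal E_M$ be the class of **all** estimators. We call these values of $\ell$, including $\ell=M$, *admissible*.

## 3 Minimax Rates

**Theorem 1 (Separate rotations).** *Under model (1) and Assumption 3, for every admissible $\ell$ and $0\le\lambda\le\lambda_0$,*
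$$\inf_{\hat U\in\mathcal E_\ell}\ \sup_{U\in\mathcal U(\lambda)}\mathbb E\,\mathcal L_{\rm loc}(\hat U,U)\ \asymp\ r_{\rm loc}:=\ell^{-2}+\min\{(nM\lambda^2)^{-2/3},\,(nM)^{-2/5}\}.$$

The risk tends to zero even when $\lambda=0$. In that case $(nM)^{-2/5}$ is the minimax rate over all estimators, and $(nM)^{1/5}$ is the smallest order of $\ell$ that attains it. So the exponent and basis dimension of Loyal (2024) are the right ones for positions when no singular value condition is imposed.

**Theorem 2 (One rotation).** *Under model (1) and Assumption 3, for every admissible $\ell$ and $0<\lambda\le\lambda_0$,*
$$\inf_{\hat U\in\mathcal E_\ell}\ \sup_{U\in\mathcal U(\lambda)}\mathbb E\,\mathcal L_{\rm glob}(\hat U,U)\ \asymp\ r_{\rm glob}:=\min\Big\{1,\ \frac1{(\ell\lambda^2)^{2}}+\frac1{(n^{3/2}M\lambda^7)^{4/5}}+\frac1{(nM\lambda^2)^{2/3}}\Big\}.$$

The three terms come from motion finer than the basis or time grid, motion hidden by noise, and estimation of the positions themselves. For constant $\lambda$ the two theorems give the same rate. They can differ greatly when $\lambda\to0$.

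**Corollary 1 (The basis dimension $(nM)^{1/5}$).** *Under the conditions of Theorem 2, let $\ell\asymp(nM)^{1/5}$. Then*
$$r_{\rm loc}\asymp(nM)^{-2/5},\qquad r_{\rm glob}\asymp\min\{1,\lambda^{-4}(nM)^{-2/5}\}.$$
*Each rate is attained by a spline-based estimator that does not use $\lambda$. For either loss and every spline-based estimator, there is a $U\in\mathcal U(\lambda)$ under which the loss exceeds a constant multiple of the rate with probability at least $1/3$.*

Hence the bound in Corollary 1 of Loyal (2024) does not extend to a single rotation when $N^{-1/5}\ll\lambda\ll1$. Table 1 shows the rates for $M=n$. At $\lambda=n^{-1/4}$, for example, the optimal local rate requires $\ell\gtrsim n^{1/2}$, while the optimal global rate requires $\ell\gtrsim n^{4/5}$.

| Estimators | Local risk | Global risk |
|---|---|---|
| Spline-based, $\ell\asymp(nM)^{1/5}$ | $n^{-4/5}$ | $n^{-4/5+4g}$ for $g\le\frac15$; then $1$ |
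| All | $n^{-4(1-g)/3}$ for $g\le\frac25$; then $n^{-4/5}$ | $n^{-4(1-g)/3}$ for $g\le\frac5{32}$; $n^{-2+28g/5}$ for $\frac5{32}\le g\le\frac5{14}$; then $1$ |

*Table 1: Orders of the minimax risks when $M=n$ and $\lambda\asymp n^{-g}$.*

The spline-based rates do not depend on our use of a continuous-time target.

**Corollary 2 (Discrete alignment).** *Under the conditions of Theorem 2, let $U^\sharp$ be the sequential Procrustes alignment of $U(t_1),\dots,U(t_M)$. Then $\mathcal L_{\rm glob}(U^\sharp,U)\lesssim(M\lambda^2)^{-2}$ for $U\in\mathcal U(\lambda)$. For $M^\delta\le\ell\le M^{1-\delta}$, Theorem 2 remains true with $U^\sharp$ in place of $U^\natural$.*

The lower bounds for $\mathcal E_M$ also hold in the model with dyadic covariates, since their true coefficients can be zero. Those for spline-based estimators hold when the covariates are constant in time, as an intercept is. The enlarged spline likelihood is then still a function of $S$.

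## 4 Least Favorable Trajectories

A deformable body can turn without angular momentum by repeating a cycle of shapes (Guichardet, 1984). We use this mechanism at a scale that the data cannot resolve. The configuration first contracts to radius $\mu$. Many nodes then run through small loops, after which the configuration expands.

Put $n_0=\lfloor n/(2d)\rfloor$, $n_1=n-dn_0$ and $\kappa=1/(8d)$. Choose $\mu\in[2\sqrt d\lambda,1/8]$ and $0<h\le\mu$. Choose disjoint intervals $I_k=[s_k,s_k+h)\subset[1/3,2/3]$, $1\le k\le J$, with $Jh\ge1/16$.

On each of the $d$ positive coordinate axes, place $n_0$ *anchors* at distance
$$a(t)=\mu+\max\{0,|t-\tfrac12|-\tfrac16\}$$
from the origin. The other $n_1$ nodes are *movers*. Given signs $\xi_{ik}\in\{-1,1\}$, mover $i$ stays at the origin outside the intervals, and on $I_k$ it follows
$$u_i(t)=\kappa h\,\xi_{ik}\,\gamma_\pm\Big(\frac{t-s_k}{h}\Big),\qquad\gamma_\pm(s)=(1-\cos2\pi s,\ \pm\sin2\pi s,\ 0,\dots,0)^\top .$$
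Call the result $U^{\xi,\pm}$. Let $U^0$ have the same anchors, with every mover fixed at the origin.

**Lemma 1.** *These trajectories have the following properties.*

*(a) They belong to $\mathcal U(\lambda)$.*

*(b) Any two of them satisfy $\|U(t)-\tilde U(t)\|_F\lesssim\operatorname{dist}\{U(t),\tilde U(t)\}$ for $t\in[1/3,2/3]$.*

*(c) If $h\le\mu^2$, then $\mathcal L_{\rm glob}\{(U^{\xi,+})^\natural,U\}\gtrsim h^2/\mu^4$ for $U=U^0$ and for $U=U^{\xi,-}$.*

Changing the sign of a loop preserves its signed area, and hence the rotation it causes. We are therefore free to use the signs to hide the loops. Random signs hide them from every estimator when $h\le(n^{3/2}M\mu^2)^{-2/5}$. To hide the orientation of larger loops from the spline likelihood, we use the Thue–Morse signs $\tau_r=(-1)^{\text{number of binary ones in }r}$.

**Proposition 1.** *For every integer $A\ge1$, there are integers $q$ and $P_0$ with the following property. Let $P\ge P_0$, $B=2^qP$ and $\epsilon_0,\dots,\epsilon_{P-1}\in[-1/2,1/2]$. Under $\mathbb P_\pm$, let $y_0,\dots,y_{B-1}$ be independent Bernoulli variables with*
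$$\mathbb P_\pm(y_{rP+s}=1)=(1\pm\tau_r\epsilon_s)/2,\qquad0\le r<2^q,\quad0\le s<P.$$
*Then the two laws of $Z=(\sum_m m^ay_m)_{a=0}^6$ are within $B^{-A}$ in total variation.*

## 5 Estimation

### 5.1 Pooled Snapshots and Pseudo-Observations

When $\ell=M$, a *pooled snapshot* is simply an observed adjacency matrix. Otherwise, take the B-splines supported on $[4(r-1),4r]/(\ell-3)$, for $1\le r\le\lfloor(\ell-3)/4\rfloor$. Each defines a pooled snapshot, namely the average of the $Y_{t_m}$ with weights proportional to its values. These averages use disjoint data. They are functions of $S$, because $S_{ij}\mathbf 1=\sum_my_{ij,t_m}b(t_m)$.

Split the pooled snapshots into $G\asymp\ell$ consecutive groups of 15, discarding any remainder. In each group, the first member is used for a pilot estimate, the next seven belong to sample I, and the last seven belong to sample II.

Fix a dyad and a group. Let $\hat p$ be the dyad's average over the first members of the $\lceil G^{3/4}\rceil$ nearest groups, clipped to $[1/4,3/4]$. From the dyad's seven values $z_1,\dots,z_7$ in one sample, form the *pseudo-observation*
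$$F(z)=\sum_{a=0}^7\frac{\operatorname{logit}^{(a)}(\hat p)}{a!}\binom7a^{-1}\sum_{\substack{I\subset\{1,\dots,7\}\\|I|=a}}\ \prod_{r\in I}(z_r-\hat p). \tag{3}$$
This is a higher-order bias correction in the spirit of Robins et al. (2008). For $K\le G$, let block $k$ consist of the groups $g$ with $(k-1)G/K<g\le kG/K$. The *block matrix* $T_k$ is $1/n$ times the average of the matrices of pseudo-observations in block $k$.

### 5.2 The Alignment Algorithm

**Algorithm 1.**

1. *(Shapes.)* Put $\bar\lambda=\max\{\lambda,N^{-1/5}\}$ and $K_0=\min\{G,\lceil(N\bar\lambda^2)^{1/3}\rceil\}$. Form $K_0$ block matrices from sample I. In the $k$-th, keep the positive parts of the $d$ largest eigenvalues and write the result as $P_kP_k^\top$ with $P_k\in\mathbb R^{n\times d}$. Reset $P_k$ to zero if $\|P_k\|_F>2$. Set $P(t)=P_{\lceil K_0t\rceil}$.

2. *(Fine embeddings.)* Put $K=\min\{G,\lfloor(n^{3/2}M\lambda^2)^{2/5}\rfloor\}$ and form block matrices $T_1,\dots,T_K$ from sample II. With $P=P(k/K)$, set
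$$\tilde V_k=T_kP(P^\top T_kP)^{-1/2}.$$
Set $\tilde V_k=0$ if $P^\top T_kP$ is not positive definite.

3. *(Alignment.)* Set $\hat O_1=I$ and $\hat O_{k+1}=\Pi(\tilde V_{k+1},\tilde V_k)\hat O_k$.

4. *(Transfer.)* With $k=\lceil Kt_m\rceil$ and $P=P(k/K)$, return $\hat U(t_m)=\sqrt n\,P\,\Pi(P,\tilde V_k)\,\hat O_k$.

For Theorem 1 we use $\sqrt nP(t_m)$ from Step 1. For Theorem 2 we use the full algorithm if $r_{\rm glob}$ is below a small constant, and the zero estimator otherwise.

Step 2 is a Nyström factorization (Williams and Seeger, 2001). As in the estimation of quadratic functionals (Bickel and Ritov, 1988), the embeddings are undersmoothed on purpose. The next result shows that their errors largely cancel during alignment.

**Proposition 2 (Sequential alignment of noisy embeddings).** *Let $0<\lambda\le1$ and $\eta=1/(K\lambda^2)$. Let $V_1,\dots,V_K\in\mathbb R^{n\times d}$ be fixed, with*
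$$\sigma_{\min}(V_k)\ge\lambda/2,\qquad\|V_{k+1}-V_k\|_F\le C_0/K,\qquad\|V_k^\top V_{k+1}-V_{k+1}^\top V_k\|_F\le C_0/K^2. \tag{4}$$
*Let $X_k=V_k+\Delta_k$, where $\Delta_k$ is measurable with respect to the $k$-th of $K$ independent $\sigma$-fields $\mathcal F_k$. Suppose $V_k^\top\Delta_k$ is symmetric and $\|V_k^+\Delta_k\|_{op}\le1/8$ almost surely. Suppose also that, for every fixed $A\in\mathbb R^{n\times d}$,*
$$\|A^\top\Delta_k\|_{L_2}\le C_0K^{-3/4}\|A\|_F,\qquad\|\Delta_k^\top\Delta_{k+1}\|_{L_2}\le C_0K^{-3/2},\qquad\|\mathbb E\Delta_k\|_F\le C_0/K. \tag{5}$$
*Let $R_k$ be an $\mathcal F_k\vee\mathcal F_{k+1}$-measurable Procrustes rotation from $X_{k+1}$ to $X_k$, and put $Q_k=R_{k-1}\cdots R_1$. There are $c,C>0$, depending only on $C_0$ and $d$, such that $\eta\le c$ implies*
$$\max_{k\le K}\|Q_k-I\|_{L_2}\le C\eta .$$

## 6 Discussion

When the latent positions have small singular values, a basis that suffices to estimate each configuration can be too coarse to align the configurations. The missing information is absent from the likelihood, so no change of prior can restore it.

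Several restrictions remain. Our upper bounds are for Algorithm 1, and we do not show that a variational estimator attains them. They assume bounded log-odds, observed self-loops, known $d$, no covariates and, outside Corollary 1, known $\lambda$. The spline-based lower bounds concern a basis fixed in advance. They do not cover finitely many iterations of an algorithm whose initialization or subsampling uses the raw data, although the bounds for $\mathcal E_M$ do. Finally, the constants from Proposition 1 are very small, so our results describe rates and not the size of the effect in a particular data set.

---

# Supplementary Material

## A Proofs of the Lower Bounds

### A.1 Preliminaries

The square root of each loss is a pseudometric between the estimate and the target. We use Le Cam's method in the following form (Tsybakov, 2009, Chapter 2). Suppose one parameter is at squared distance at least $4\Delta$ from every member of a finite family. Suppose the law of the available data under that parameter is within $1/3$ in total variation of a mixture over the family. Then every estimator has loss at least $\Delta$, with probability at least $1/3$, under one of these parameters.

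*Proof of Lemma 1.* (a) We have $\|\gamma_\pm\|_2\le2$, $\|\gamma_\pm'\|_2=2\pi$ and $\gamma_\pm(0)=\gamma_\pm(1)=0$. Also $2\pi\kappa\le1$, and $a$ is 1-Lipschitz and bounded by one. This gives Assumption 1. The anchors give $U^\top U\succeq n_0\mu^2I$, and $n_0\ge n/(4d)$, so Assumption 2 holds.

(b) On $[1/3,2/3]$ every row has norm at most $\mu$. For any rotation $O$, the anchor rows give $\|U-\tilde UO\|_F\ge\sqrt{n_0}\,\mu\|I-O\|_F$. Therefore
$$\|U-\tilde U\|_F\le\|U-\tilde UO\|_F+\sqrt n\,\mu\|I-O\|_F\le(1+2\sqrt d)\|U-\tilde UO\|_F .$$

(c) Rotate the first two coordinates of $U^{\xi,\pm}(t)$ through an angle $\phi(t)$ with $\phi(0)=0$. Every later column has support disjoint from all other columns. So the symmetry in (2) reduces to
$$\sum_i(u_{i1}u_{i2}'-u_{i2}u_{i1}')+\phi'\sum_i(u_{i1}^2+u_{i2}^2)=0 .$$
For $\gamma=\gamma_\pm$ we have $\gamma_1\gamma_2'-\gamma_2\gamma_1'=\mp\pi\|\gamma\|_2^2$. Hence $\phi'=0$ outside the intervals, and on them
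$$\phi'=\pm\frac{\pi n_1\kappa^2h\|\gamma\|_2^2}{2n_0\mu^2+n_1\kappa^2h^2\|\gamma\|_2^2}.$$
The denominator lies in $[n\mu^2/(2d),\,n\mu^2]$, and $\int_0^1\|\gamma\|_2^2=2$. The final angle is therefore $\pm\Phi$, where
$$\pi\kappa^2(Jh)\,h/\mu^2\le\Phi\le4\pi d\kappa^2(Jh)\,h/\mu^2\le\pi/2 .$$

The two aligned trajectories being compared agree for $t\le1/6$. For $t\ge5/6$ they differ by a planar rotation $R$ through $\Phi$ or $2\Phi$. At all these times $a(t)\ge1/6$. For any $O$, their normalized squared distance is thus at least a constant times
$$\|I-O\|_F^2+\|R-O\|_F^2\ge\tfrac12\|R-I\|_F^2\gtrsim\Phi^2.\qquad\square$$

### A.2 Proof of Proposition 1

The vector $Z\in\mathbb Z^7$ takes at most $2^7B^{28}$ values. By Fourier inversion, each point probability differs between the two laws by at most the supremum distance between their characteristic functions. It suffices to bound this distance by $B^{-A-29}$. Constants in this proof depend only on $A$, and $B$ is large.

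Every linear form in $Z$ equals $2\sum_mf(m)y_m$ for a real polynomial $f$ of degree at most six. Up to a common factor of modulus one, the characteristic functions are
$$\varphi_\pm=\prod_{m=rP+s}\{\cos f(m)\pm\mathrm i\,\tau_r\epsilon_s\sin f(m)\}.$$
We have $|\varphi_\pm|\le\exp\{-\frac38\sum_m\sin^2f(m)\}$. So we may assume that $\sum_m\sin^2f(m)\le\log^2B$.

*Reduction to a small polynomial.* Write $f(m)=\pi k_m+g_m$ with $k_m\in\mathbb Z$ and $|g_m|\le\pi/2$. Then $\sum_mg_m^2\lesssim\log^2B$, so only $O(\log^2B)$ indices have $|g_m|\ge2^{-7}\pi$. Hence there is a stretch of $B'\gtrsim B/\log^2B$ consecutive indices on which $|g_m|<2^{-7}\pi$.

The seventh differences of $f$ vanish. On this stretch, those of $k_m$ are therefore integers of absolute value less than one, so they vanish too. Thus $k_m=k(m)$ on the stretch, for a polynomial $k$ of degree at most six. This polynomial takes integer values at seven consecutive integers, and hence at all integers. Replacing $f$ by $g=f-\pi k$ multiplies $\varphi_+$ and $\varphi_-$ by the same sign.

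Cut the stretch into 14 nearly equal parts. From every second part, choose an index with $g(m)^2\lesssim\log^2B/B'$. These seven indices are at mutual distance $\gtrsim B'$. Lagrange interpolation gives
$$\max_{0\le m<B}|g(m)|\lesssim(B/B')^6\,\frac{\log B}{\sqrt{B'}}\lesssim\frac{\log^{14}B}{\sqrt B}.$$
In particular, the maximum is at most $B^{-1/3}$.

*Cancellation.* With $g$ in place of $f$, we have $\varphi_\pm=|\varphi_+|e^{\pm\mathrm i\psi}$, where
$$\psi=\sum_{s=0}^{P-1}\sum_{r=0}^{2^q-1}\tau_r\arctan\{\epsilon_s\tan g(rP+s)\}.$$
Put $D=3(A+31)$ and $q=6D$. The polynomial $\sum_{r<2^q}\tau_rx^r=\prod_{j<q}(1-x^{2^j})$ vanishes to order $q$ at $x=1$. This gives the identity of Prouhet (1851): $\sum_{r<2^q}\tau_rp(r)=0$ for every polynomial $p$ of degree less than $q$.

The function $x\mapsto\arctan(\epsilon\tan x)$ is within $O(|x|^D)$ of its Taylor polynomial of degree $D-1$, uniformly for $|x|\le1$ and $|\epsilon|\le1/2$. Composing that polynomial with $r\mapsto g(rP+s)$ gives a polynomial of degree less than $q$, which contributes nothing to $\psi$. Therefore
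$$|\varphi_+-\varphi_-|\le2|\psi|\lesssim B^{1-D/3}=B^{-A-30}.\qquad\square$$

### A.3 Lower Bounds in Theorems 1 and 2

We use the construction of Section 4 four times. In each case $\mu\le1/8$ for large $n$. Steps 2–4 apply to all estimators.

**Step 1: loops hidden from the spline likelihood.** Let $M^\delta\le\ell\le M^{1-\delta}$. Take $q$ from Proposition 1 with $A=\lceil6/\delta\rceil$, and set
$$P=\lfloor M/(2^{q+1}\ell)\rfloor,\qquad B=2^qP,\qquad h=P/M\asymp1/\ell,\qquad\mu=\max\{2\sqrt d\lambda,\sqrt h\}.$$
Inside every knot interval contained in $[1/3,2/3]$, place a run of $2^q$ adjacent intervals of length $h$, starting at an observation time. The run fits because $B\le M/(2\ell)$. For large $n$ there are at least $\ell/4$ runs and $B\ge M/(4\ell)$, so $Jh\ge1/16$. Give every mover the sign $\tau_r$ on the $r$-th interval of each run, $0\le r<2^q$.

The log-odds under $U^{\xi,+}$ and $U^{\xi,-}$ differ only during the runs, and only for dyads joining a mover to an anchor on the second axis. For such a dyad, the $B$ observations in a run have the laws in Proposition 1, with
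$$\epsilon_s=\tanh\{\tfrac12\mu\kappa h\sin(2\pi s/P)\}.$$
The entries of $b(t)b(t)^\top$ are polynomials of degree at most six on each knot interval. So these observations enter $S$ only through the corresponding vector $Z$. By independence, the two laws of $S$ are within
$$n^2\ell B^{-A}\le M^5(M^\delta/4)^{-A}=o(1)$$
in total variation.

At position $s$ of a loop, $\|U^{\xi,+}-U^{\xi,-}\|_F^2=4n_1\kappa^2h^2\sin^2(2\pi s/P)$. By Lemma 1(b), the local separation is $\gtrsim h^2\asymp\ell^{-2}$. By Lemma 1(c), the global separation is $\gtrsim h^2/\mu^4\asymp\min\{1,(\ell\lambda^2)^{-2}\}$. Le Cam's method gives lower bounds of these orders over $\mathcal E_\ell$, each with probability at least $1/3$.

**Step 2: loops between observation times.** Take $h=1/M$ and $\mu=\max\{2\sqrt d\lambda,\sqrt h\}$. Use all intervals between consecutive observation times in $[1/3,2/3]$. Then $U^{\xi,+}$ and $U^0$ generate the same data. Lemma 1(c) gives a global lower bound of order $\min\{1,(M\lambda^2)^{-2}\}$.

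**Step 3: loops hidden by noise.** Take
$$\mu=\max\{2\sqrt d\lambda,(n^{3/2}M)^{-1/7}\},\qquad h=(n^{3/2}M\mu^2)^{-2/5},\qquad J=\lfloor1/(3h)\rfloor .$$
Then $h\le\mu^2$ and $h^2/\mu^4\asymp\min\{1,(n^{3/2}M\lambda^7)^{-4/5}\}$. We show that this is a global lower bound. If $h<1/M$, it follows from Step 2. So assume $h\ge1/M$, in which case each $I_k$ contains at most $2Mh$ observation times.

We compare $U^0$ with the uniform mixture of the $U^{\xi,+}$ by the second moment method (Ingster and Suslina, 2003). Under $U^0$, every dyad involving a mover has edge probability $1/2$, and the other dyads have the same law under all hypotheses. Let $\theta_e$ and $\theta'_e$ be the log-odds under independent sign arrays $\xi$ and $\xi'$. Then
$$1+\chi^2=\mathbb E_{\xi,\xi'}\prod_e\{1+\tanh(\theta_e/2)\tanh(\theta_e'/2)\},$$
where $e$ ranges over observations involving a mover.

Put $Z_k=\sum_i\xi_{ik}\xi_{ik}'$. Since $1+x\le e^x$, the interval $I_k$ contributes at most $\exp\{a_kZ_k+b_k(Z_k^2+n_1)/2\}$, where
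$$0\le a_k\le2\kappa^2nM\mu^2h^3,\qquad0\le b_k\le8\kappa^4Mh^5 .$$
The first coefficient comes from mover–anchor dyads. The second comes from mover–mover dyads, including self-loops.

The choice of $h$ gives $na_k^2\le4\kappa^4h$. Also $h^{7/2}\le h^{5/2}\mu^2=(n^{3/2}M)^{-1}$, so $nMh^4\le1$ and $nb_k\le8\kappa^4h\le1/2$. For a standard normal variable $g$, the bound $\mathbb Ee^{xZ_k}\le e^{nx^2/2}$ gives
$$\mathbb Ee^{a_kZ_k+b_kZ_k^2/2}\le\mathbb Ee^{n(a_k+\sqrt{b_k}g)^2/2}=\frac{\exp[na_k^2/\{2(1-nb_k)\}]}{\sqrt{1-nb_k}}\le e^{na_k^2+nb_k}.$$
The $Z_k$ are independent, so $1+\chi^2\le\exp(16\kappa^4Jh)\le\exp(6\kappa^4)$. The total variation distance is thus less than $1/3$. Lemma 1(c) and Le Cam's method give the claim.

**Step 4: the positions themselves.** Take
$$\mu=\max\{2\sqrt d\lambda,N^{-1/5}\},\qquad h=(N\mu^2)^{-1/3},\qquad J=\lfloor1/(3h)\rfloor .$$
Then $h\le\mu$. Also $Mh\ge4$, because $N\le M^3$ and $\mu\le1/8$. So the middle half of each interval, where $\|\gamma_+\|_2^2\ge2$, contains at least $Mh/4$ observation times.

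By the Varshamov–Gilbert bound, there are at least $\exp(n_1J/8)\ge\exp\{n/(96h)\}$ sign arrays at pairwise Hamming distance at least $n_1J/4$. By Lemma 1(b), the corresponding $U^{\xi,+}$ have local separation $\gtrsim h^2$.

Every log-odds involving a mover has absolute value at most $2\kappa h\mu$. A Bernoulli law with log-odds $\theta$ has Kullback–Leibler divergence at most $\theta^2/8$ from the fair coin. Hence the divergence of each hypothesis from the law under $U^0$ is at most
$$n^2M(2\kappa h\mu)^2/8=\kappa^2n/(2h)\le n/(512h).$$
This is less than a quarter of the logarithm of the number of hypotheses. Fano's inequality gives a local lower bound of order $h^2\asymp\min\{(N\lambda^2)^{-2/3},N^{-2/5}\}$.

**Conclusion.** Steps 1 and 4 give the lower bound in Theorem 1. When $\ell=M$, Step 4 suffices, since $M^{-2}\le N^{-2/3}$.

For Theorem 2, Steps 1–3 give the first two terms, each truncated at one. If $N\lambda^5\ge1$, Step 4 gives the third, because $\mathcal L_{\rm glob}\ge\mathcal L_{\rm loc}$. If $N\lambda^5<1$, then
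$$(M\lambda^2)^{1/3}(n^{3/2}M\lambda^7)^{2/3}=N\lambda^{16/3}\le N\lambda^5 \tag{S.1}$$
shows that Step 2 or Step 3 already gives a constant lower bound. $\square$

## B Proofs of the Upper Bounds

### B.1 Preliminaries

Call an event *negligible* if its probability is $O(N^{-1})$, uniformly in $U$. Both estimators have loss at most $9$, and both rates are $\gtrsim N^{-2/3}$. So negligible events can be ignored.

Let $V=U^\natural/\sqrt n$ if $\lambda>0$, and $V=U/\sqrt n$ otherwise. Then $\|V(t)\|_F\le1$. By (2) and Assumption 1, $V$ is 1-Lipschitz in the Frobenius norm.

**Lemma S.1.** *Condition on the pilot data, outside a negligible event. For either sample and any $K\le G$,*
$$T_k=V_kV_k^\top+B_k+E_k,\qquad V_k=\int V\,d\nu_k,\qquad\|B_k\|_F\lesssim K^{-2}.$$
*Here $B_k$ is nonrandom, and $\nu_k$ is a fixed probability measure supported within $O(1/K)$ of $k/K$. The $E_k$ are independent symmetric matrices. Their upper triangular entries are independent, centered and sub-Gaussian with variance proxy $O\{K/(n^2M)\}$. The two samples are independent.*

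*Proof.* The log-odds $\theta_{ij}(t)=u_i(t)^\top u_j(t)$ are 2-Lipschitz, and the edge probabilities lie in $[1/4,3/4]$. Group $g$ uses times within $O(1/G)$ of $g/G$. By Hoeffding's inequality, every $\hat p$ is within $O(G^{-1/4})$ of the edge probability at $g/G$, except with probability $2n^2G\exp(-2G^{1/4})$. This is negligible because $G\gtrsim M^\delta$ and $N\le M^3$.

Fix a dyad, a group and a sample. Let $p_r=\mathbb Ez_r$, and let $\bar p$ be the average of these seven means. Since (3) is multilinear, $\mathbb EF(z)=F(p_1,\dots,p_7)$. The function $F$ is symmetric and has bounded second derivatives on $[0,1]^7$. In its expansion at $(\bar p,\dots,\bar p)$ the linear term vanishes, and $|p_r-\bar p|\lesssim1/G$. Thus
$$\mathbb EF(z)=F(\bar p,\dots,\bar p)+O(G^{-2})=\operatorname{logit}\bar p+O(|\bar p-\hat p|^8+G^{-2})=\operatorname{logit}\bar p+O(G^{-2}).$$
Let $\nu$ be the average of the seven pooling measures, so that $\bar p=\int\operatorname{logit}^{-1}(\theta_{ij})\,d\nu$. A second-order expansion at $\int\theta_{ij}\,d\nu$ gives $\operatorname{logit}\bar p=\int\theta_{ij}\,d\nu+O(G^{-2})$.

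Let $\nu_k$ be the average of these measures over block $k$. Then $\mathbb ET_k$ is within $O(G^{-2})$, in the Frobenius norm, of
$$\int VV^\top d\nu_k=V_kV_k^\top+\int(V-V_k)(V-V_k)^\top d\nu_k .$$
The last integral has norm $O(K^{-2})$, which proves the bound on $B_k$.

Each entry of $T_k$ depends on $O(M/K)$ raw observations. The pooling weights are $O(G/M)$, a block has $\asymp G/K$ groups, and $F$ is Lipschitz. So one observation changes the entry by $O\{K/(nM)\}$. The bounded differences inequality gives the variance proxy. Independence holds because distinct dyads, blocks and samples use disjoint data. $\square$

### B.2 Upper Bound in Theorem 1

Apply Lemma S.1 to sample I with $K_0$ blocks. A symmetric $n\times n$ matrix with independent centered upper triangular entries of variance proxy $v$ has operator norm $O(\sqrt{nv})$ with probability at least $1-4e^{-n}$ (Vershynin, 2018, Corollary 4.4.8). Outside a negligible event, therefore,
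$$\max_k\|B_k+E_k\|_{op}\lesssim e_0:=K_0^{-2}+\sqrt{K_0/N}.$$
By Weyl's inequality, the eigenvalues discarded in Step 1 have absolute value at most $\|B_k+E_k\|_{op}$. Before any reset, $P_kP_k^\top-V_kV_k^\top$ thus has rank at most $2d$ and operator norm $O(e_0)$.

If $K_0^{-2}\ge\sqrt{K_0/N}$, the first bound of Lemma S.2 gives
$$\operatorname{dist}^2(P_k,V_k)\lesssim K_0^{-2}\lesssim r_{\rm loc}.$$
If $\lambda\le CN^{-1/5}$ for a large constant $C$, then $K_0\lesssim N^{1/5}$. The same bound gives $\operatorname{dist}^2(P_k,V_k)\lesssim K_0^{-2}+N^{-2/5}\lesssim r_{\rm loc}$.

In the remaining case, $K_0>N^{1/5}>C/\lambda$, so $\sigma_{\min}(V_k)\ge\lambda-O(1/K_0)\ge\lambda/2$. The second bound of Lemma S.2 gives
$$\operatorname{dist}^2(P_k,V_k)\lesssim K_0/(N\lambda^2)\lesssim(N\lambda^2)^{-2/3}\le r_{\rm loc}.$$

Since $r_{\rm loc}\to0$, no reset occurs. As $V$ is Lipschitz and $K_0^{-2}\lesssim r_{\rm loc}$, we conclude that, outside a negligible event,
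$$\sup_{0<t\le1}\operatorname{dist}^2\{P(t),V(t)\}\lesssim r_{\rm loc}.\qquad\square \tag{S.2}$$

### B.3 Proof of Proposition 2

Constants in this proof depend on $C_0$ and $d$. We repeatedly use $K^{-1/2}=\sqrt\eta\,\lambda\le\lambda$.

*One step.* Put $\Sigma_k=V_k^\top V_k$ and $\alpha_k=\|V_k^+\Delta_k\|_{op}$. By (5), $\|\alpha_k\|_{L_2}\lesssim K^{-3/4}/\lambda$. The symmetric matrix $\Sigma_k^{-1/2}V_k^\top\Delta_k\Sigma_k^{-1/2}$ is similar to $V_k^+\Delta_k$, so
$$-\alpha_k\Sigma_k\preceq V_k^\top\Delta_k\preceq\alpha_k\Sigma_k. \tag{S.3}$$

Let $D=V_{k+1}-V_k$. For $x,y\in[0,1]$, define the symmetric matrix
$$H(x,y)=\tfrac12(\Sigma_k+\Sigma_{k+1}-D^\top D)+xV_k^\top\Delta_k+yV_{k+1}^\top\Delta_{k+1}.$$
Then $X_k^\top X_{k+1}=H(1,1)+\Xi$, where
$$\Xi=\tfrac12(V_k^\top V_{k+1}-V_{k+1}^\top V_k)+\Delta_k^\top D-D^\top\Delta_{k+1}+\Delta_k^\top\Delta_{k+1}.$$
By (4), (5) and independence,
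$$\|\mathbb E\Xi\|_F\lesssim K^{-2},\qquad\|\mathbb E(\Xi\mid\mathcal F_j)\|_{L_2}\lesssim K^{-7/4}\quad(j=k,k+1),\qquad\|\Xi\|_{L_2}\lesssim K^{-3/2}. \tag{S.4}$$

For small $\eta$ we have $D^\top D\preceq\Sigma_k/2$. Together with (S.3), this gives
$$H(x,y)\succeq(\Sigma_k+\Sigma_{k+1})/8\succeq(\lambda^2/16)I.$$

Write $\mathcal A_H(Z)=HZ+ZH$. This operator on $d\times d$ matrices is self-adjoint, and it is linear and monotone in the symmetric matrix $H$. Let $\Psi(x,y)=\mathcal A_{H(x,y)}^{-1}$. Then $\|\Psi\|\lesssim\lambda^{-2}$, and (S.3) gives
$$\|\Psi^{1/2}\mathcal A_{V_j^\top\Delta_j}\Psi^{1/2}\|\le8\alpha_j,\qquad j=k,k+1 .$$
Differentiating the inverse, we obtain
$$\|\partial_x\Psi\|\lesssim\alpha_k\lambda^{-2},\qquad\|\partial_y\Psi\|\lesssim\alpha_{k+1}\lambda^{-2},\qquad\|\partial_x\partial_y\Psi\|\lesssim\alpha_k\alpha_{k+1}\lambda^{-2}.$$

Now split $\Psi(1,1)$ into four operators: the constant $\Psi(0,0)$, the $\mathcal F_k$-measurable difference $\Psi(1,0)-\Psi(0,0)$, the $\mathcal F_{k+1}$-measurable difference $\Psi(0,1)-\Psi(0,0)$, and the mixed second difference. Apply the matching bound in (S.4) to each, using the Cauchy–Schwarz inequality and the independence of $\alpha_k$ and $\alpha_{k+1}$. This yields
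$$\|\mathbb E\,\Psi(1,1)(\Xi-\Xi^\top)\|_F\lesssim\frac1{\lambda^2}\Big(K^{-2}+\frac{K^{-3/4}}{\lambda}K^{-7/4}+\frac{K^{-3/2}}{\lambda^2}K^{-3/2}\Big)\lesssim\frac\eta K .$$

The matrix $R_k^\top$ maximizes $\langle O,H(1,1)+\Xi\rangle$, and $\mathbb E\|\Xi\|_F^2/\lambda^4\lesssim\eta^2/K$. By Lemma S.3, $Z_k=R_k-I$ satisfies
$$\|Z_k\|_{L_2}\lesssim\eta/\sqrt K,\qquad\|\mathbb EZ_k\|_F\lesssim\eta/K .$$

*The product.* Set $Z_0=0$ and $Q_0=Q_1=I$. Then
$$Q_k-I=\sum_{1\le j<k}(\mathbb EZ_j)Q_{j-1}+\sum_{1\le j<k}(Z_j-\mathbb EZ_j)Q_{j-1}+\sum_{1\le j<k}Z_jZ_{j-1}Q_{j-1}.$$
The first sum has norm $O(\eta)$. In the second, $Q_{j-1}$ depends only on $\mathcal F_1,\dots,\mathcal F_{j-1}$, and $Z_j$ only on $\mathcal F_j,\mathcal F_{j+1}$. Terms whose indices differ by at least two are therefore orthogonal in $L_2$, so this sum has $L_2$ norm $O(\eta)$. The third sum has $L_1$ norm $O(\eta^2)$.

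Let $W_1$ be the norm of the first two sums together and $W_2$ that of the third. Since $\|Q_k-I\|_F\le2\sqrt d$,
$$\|Q_k-I\|_F^2\le(W_1+\min\{W_2,2\sqrt d\})^2\le2W_1^2+4\sqrt d\,W_2 .$$
Taking expectations completes the proof. $\square$

### B.4 Upper Bound in Theorem 2

The zero estimator has loss at most one, so we may assume that $r_{\rm glob}$ is below a small constant. Put
$$\eta=\frac1{K\lambda^2},\qquad\epsilon_0=(N\lambda^2)^{-1/3},\qquad\epsilon=\epsilon_0+\frac1K,\qquad\sigma^2=\frac K{n^2M\lambda^2}.$$
Then $\eta^2+\epsilon^2\lesssim r_{\rm glob}$. In particular $\eta$ is small, so $K^{-1/2}\le\lambda$. By (S.1), $N\lambda^5$ is large, so $\epsilon/\lambda$ is small as well. We also have
$$\sqrt n\,\sigma^2\le K^{-3/2},\qquad n\sigma^2\le1,\qquad\epsilon\sigma K\le2. \tag{S.5}$$
The first bound follows from the definition of $K$, and it implies the second when $K\ge n$. When $K<n$, use $n\sigma^2\le K^2/(nM)\le1$. For the third, $\sigma K\le(K/n)^{1/4}$ and $K\le\epsilon_0^{-6/5}n^{1/5}$ give $\epsilon_0\sigma K\le\epsilon_0^{7/10}\le1$, while $\sigma\le1$.

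Condition on the pilot data and sample I, outside the negligible events above. Apply Lemma S.1 to sample II with $K$ blocks.

**Step 1: the deterministic conditions.** The first two conditions in (4) follow from the Lipschitz property of $V$. For the third, write
$$V(s)^\top V(t)=V(s)^\top V(s)+\int_s^tV(r)^\top V'(r)\,dr+\int_s^t\{V(s)-V(r)\}^\top V'(r)\,dr .$$
The first two terms are symmetric by (2), and the last has norm at most $(t-s)^2/2$. Integrating with respect to $\nu_k\otimes\nu_{k+1}$ proves the third condition.

**Step 2: expansion of one embedding.** Fix $k$. In this step, write $V=V_k$ and $P=P(k/K)$. By (S.2) and $K\lesssim\ell$, we have $\operatorname{dist}(P,V)\lesssim\epsilon$, so $\operatorname{dist}(P,V)\le\lambda/8$.

Let $Q_V$ and $Q_P$ be orthonormal bases for the two column spaces, both of dimension $d$. Then $\|(I-Q_PQ_P^\top)Q_V\|_{op}\le1/4$, so $\sigma_{\min}(Q_V^\top Q_P)\ge1/2$. The matrix $W=Q_P(V^\top Q_P)^{-1}$ therefore satisfies
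$$V^\top W=I,\qquad\|W\|_{op}\le4/\lambda,\qquad\|VW^\top\|_{op}\le2 .$$

Put $\Gamma=(B_k+E_k)W$ and $\zeta=\|\Gamma\|_F$. Let $\omega\le\zeta$ be the Frobenius norm of the projection of $\Gamma$ onto the column space of $(V,P)$, which has dimension at most $2d$. With the symmetric matrix $F=W^\top\Gamma$,
$$T_kW=V+\Gamma,\qquad W^\top T_kW=I+F,\qquad\|F\|_F\le4\omega/\lambda,\qquad\|VF\|_F\le2\omega .$$

Call block $k$ *good* if $\omega\le c_1\lambda$, for a small constant $c_1$. The matrix $\tilde V_k\tilde V_k^\top$ depends on $P$ only through its column space. So on a good block, $\tilde V_k$ equals $(V+\Gamma)(I+F)^{-1/2}=:V+\tilde\Delta$ up to a rotation. Write $(I+F)^{-1/2}=I-F/2+F^2\tilde F$, where $\|\tilde F\|_{op}\lesssim1$. This gives
$$\|\tilde\Delta-(I-\tfrac12VW^\top)\Gamma\|_F\lesssim\omega\zeta/\lambda,\qquad\|\tilde\Delta\|_F\lesssim\zeta,\qquad\|Q_V^\top\tilde\Delta\|_F\lesssim\omega .$$

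Let $I+Z$ be a Procrustes rotation from $V+\tilde\Delta$ to $V$. Define $X_k=(V+\tilde\Delta)(I+Z)$ and $\Delta_k=X_k-V$, so that $V^\top\Delta_k$ is symmetric. The same rotation is optimal for $Q_VQ_V^\top(V+\tilde\Delta)$. Comparing it with the identity gives
$$\|Q_V^\top\Delta_k\|_F\le\|Q_V^\top\tilde\Delta\|_F\lesssim\omega.$$
Hence $\|VZ\|_F\lesssim\omega$ and $\|Z\|_F\lesssim\omega/\lambda$. Also $\|V^+\Delta_k\|_{op}\le1/8$ if $c_1$ is small enough.

Orthogonality gives $Z=\Omega-ZZ^\top/2$ with $\Omega$ skew-symmetric. Thus
$$\Delta_k=\tilde\Delta+V\Omega+\tilde\Delta Z-\tfrac12VZZ^\top .$$
Apply $\mathcal H_V$, which fixes $\Delta_k$ and annihilates $V\Omega$. We obtain
$$\Delta_k=\Lambda_k+\rho_k,\qquad\Lambda_k=\mathcal H_V\{(I-\tfrac12VW^\top)E_kW\},\qquad\|\rho_k\|_F\lesssim\frac{\omega\zeta+K^{-2}}\lambda. \tag{S.6}$$
If block $k$ is not good, define $X_k=V$ and $\Delta_k=0$. Then (S.6) still holds, because $\zeta\le\omega\zeta/(c_1\lambda)$.

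**Step 3: the moment conditions.** For fixed $A\in\mathbb R^{n\times d}$, the variable $\langle A,E_kW\rangle=\langle AW^\top,E_k\rangle$ is centered and sub-Gaussian with scale $O(\sigma\|A\|_F)$. The same holds for $\langle A,\Lambda_k\rangle$. Also $\|B_kW\|_F\lesssim K^{-3/2}$. Therefore
$$\|\omega\|_{L_{12}}\lesssim\sigma+K^{-3/2},\qquad\|\zeta\|_{L_4}\lesssim\sqrt n\sigma+K^{-3/2},$$
$$\|A^\top\Lambda_k\|_{L_2}\lesssim\sigma\|A\|_F,\qquad\|\Lambda_k\|_{L_2}\lesssim\sqrt n\sigma .$$
By (S.5), $\|\omega\zeta\|_{L_2}\lesssim K^{-3/2}$, so $\|\rho_k\|_{L_2}\lesssim1/K$. It follows that
$$\|\mathbb E\Delta_k\|_F\lesssim1/K,\qquad\|A^\top\Delta_k\|_{L_2}\lesssim(\sigma+1/K)\|A\|_F\lesssim K^{-3/4}\|A\|_F. \tag{S.7}$$
The blocks are independent. Conditioning on one factor at a time gives
$$\|\Delta_k^\top\Delta_{k+1}\|_{L_2}\lesssim\sqrt n\sigma^2+\sigma/K+K^{-2}\lesssim K^{-3/2}.$$
This proves (5). Moreover, $\|\omega\|_{L_{12}}/\lambda\lesssim K^{-1/4}$. By Markov's inequality and a union bound, all blocks are good except with probability $O(K^{-2})=O(\eta^2)$.

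**Step 4: alignment.** On a good block, write $X_k=\tilde V_kO_k$ with $O_k\in\mathcal O_d$. If blocks $k$ and $k+1$ are good, set $R_k=O_{k+1}^\top\Pi(\tilde V_{k+1},\tilde V_k)O_k$. Otherwise set $R_k=\Pi(X_{k+1},X_k)$. In both cases $R_k$ is a Procrustes rotation from $X_{k+1}$ to $X_k$ that depends only on these two blocks. Proposition 2 gives $\|Q_k-I\|_{L_2}\lesssim\eta$. When all blocks are good, $\hat O_k=O_kQ_kO_1^\top$.

**Step 5: transfer.** Let $P^*=P\,\Pi(P,V_k)=V_k+\Delta^*$. Under our conditioning, $\Delta^*$ is fixed. It satisfies $\|\Delta^*\|_F\lesssim\epsilon$ and $\|V_k^+\Delta^*\|_{op}\le1/4$, and $V_k^\top\Delta^*$ is symmetric. When all blocks are good,
$$\hat U(t_m)O_1/\sqrt n=P^*R^*Q_k,$$
where $R^*$ is a Procrustes rotation from $P^*$ to $X_k$. Now
$$P^{*\top}X_k=\{V_k^\top V_k+V_k^\top\Delta^*+V_k^\top\Delta_k\}+\Delta^{*\top}\Delta_k .$$
By the argument for (S.3), the symmetric matrix in braces is at least $(\lambda^2/8)I$. Lemma S.3 gives $\|R^*-I\|_F\lesssim\|\Delta^{*\top}\Delta_k\|_F/\lambda^2$. By (S.7) and (S.5), the right side has $L_2$ norm
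$$O\{\epsilon(\sigma+1/K)/\lambda^2\}=O(\eta).$$

Finally, when all blocks are good,
$$\|\hat U(t_m)O_1/\sqrt n-V(t_m)\|_F\lesssim\epsilon+\|R^*-I\|_F+\|Q_k-I\|_F .$$
The rotation $O_1$ is the same for every $m$. Square this bound, average over $m$ and take expectations. Since the loss is bounded on the exceptional events,
$$\mathbb E\mathcal L_{\rm glob}\lesssim\epsilon^2+\eta^2\lesssim r_{\rm glob}.\qquad\square$$

## C Proofs of the Corollaries

*Proof of Corollary 1.* Assumption 3 gives $M^{1/5}\lesssim\ell\lesssim M^{3/5}$, so $\ell$ is admissible. The formula for $r_{\rm loc}$ is immediate. If $\ell\lambda^2\le1$, then $r_{\rm glob}=1$. Otherwise,
$$(n^{3/2}M\lambda^2)^{2/5}\gtrsim N^{8/25}\gg\ell,\qquad(N\lambda^2)^{1/3}\gtrsim N^{4/15}\gg\ell.$$
So $(\ell\lambda^2)^{-2}$ dominates the other terms in $r_{\rm glob}$, and Algorithm 1 uses $K_0=K=G$.

Now use $K_0=K=G$ for every $\lambda$. This attains the global rate, because the loss is bounded when $r_{\rm glob}$ is not small. It also gives $e_0\asymp N^{-2/5}$ in Appendix B.2, so Step 1 attains the local rate by the first bound of Lemma S.2. The statements in probability were proved in Step 1 of Appendix A.3. $\square$

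*Proof of Corollary 2.* The first claim is trivial unless $1/(M\lambda^2)$ is small. In that case the matrices $V_k=U^\natural(t_k)/\sqrt n$ satisfy (4) with $K=M$, as in Step 1 of Appendix B.4. Each $V_{k+1}^\top V_k$ is invertible, so the Procrustes rotations are unique. Hence $U^\sharp(t_k)=\sqrt nV_kQ_k$ up to one common rotation. Proposition 2 with $\Delta_k=0$ proves the claim.

The upper bound for the target $U^\sharp$ follows from the triangle inequality. For the lower bound, the class $\mathcal U(\lambda)$ grows as $\lambda$ decreases, so it suffices to treat $\ell\lambda^2\ge1$. Then $(M\lambda^2)^{-2}\le M^{-2\delta}r_{\rm glob}$, and the triangle inequality applies again. $\square$

## D Auxiliary Technical Results

**Lemma S.2.** *For $X,V\in\mathbb R^{n\times d}$, let $e=\|XX^\top-VV^\top\|_F$. Then*
$$\operatorname{dist}^2(X,V)\le\sqrt{2d}\,e,\qquad\operatorname{dist}^2(X,V)\le\frac{e^2}{2(\sqrt2-1)\sigma_{\min}^2(V)}.$$

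*Proof.* The second bound is Lemma 5.4 of Tu et al. (2016). For the first, put $A=XX^\top$ and $B=VV^\top$, and let $\|\cdot\|_*$ be the nuclear norm. Then
$$\operatorname{dist}^2(X,V)=\operatorname{tr}A+\operatorname{tr}B-2\|A^{1/2}B^{1/2}\|_*\le\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_* .$$
The last step is the inequality of Powers and Størmer (1970) for positive semidefinite matrices. The claim follows because $A-B$ has rank at most $2d$. $\square$

The last lemma is the standard first-order expansion of the polar factor. We prove it because we need a remainder that does not depend on the condition number.

**Lemma S.3.** *Let $H\succeq\beta I$ be symmetric with $\beta>0$, and let $\mathcal A_H(Z)=HZ+ZH$. For any $d\times d$ matrix $\Xi$, let $I+Z$ maximize $\langle O,H+\Xi\rangle$ over $O\in\mathcal O_d$. Then*
$$\|Z\|_F\le2\|\Xi\|_F/\beta,\qquad\|Z-\mathcal A_H^{-1}(\Xi-\Xi^\top)\|_F\le6\|\Xi\|_F^2/\beta^2 .$$

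*Proof.* Orthogonality gives $Z+Z^\top=-Z^\top Z$. Comparing the maximizer with $I$ yields
$$\tfrac\beta2\|Z\|_F^2\le\tfrac12\langle Z^\top Z,H\rangle=-\langle Z,H\rangle\le\langle Z,\Xi\rangle,$$
which proves the first bound. Since $(I+Z)^\top(H+\Xi)$ is symmetric,
$$\mathcal A_H(Z)=\Xi-\Xi^\top+Z^\top\Xi-\Xi^\top Z-Z^\top ZH .$$
In an eigenbasis of $H$ with eigenvalues $h_a$, the operator $\mathcal A_H^{-1}$ divides entry $(a,b)$ by $h_a+h_b$. So its norm is at most $1/(2\beta)$, and the map $W\mapsto\mathcal A_H^{-1}(WH)$ has norm at most one. The remainder is therefore at most
$$\|Z\|_F\|\Xi\|_F/\beta+\|Z\|_F^2\le6\|\Xi\|_F^2/\beta^2.\qquad\square$$
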